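\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Ti}{T_{1:m}}
\newcommand{\Pst}{\operatorname{Proj}_{S,\Ti}}
\newcommand{\Sd}{(S^\top)^\dagger}
\newcommand{\Bb}{\overline{B}}
\newcommand{\gsh}[1]{\nabla_s^2 #1(x^0;S,\Ti)}
\newcommand{\gcsh}[1]{\nabla_c^2 #1(x^0;S,\Ti)}

\begin{document}
\title{A short proof of the error bounds for\\ generalized simplex Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized simplex Hessian and its centered version estimate second
derivatives from function values. Hare, Jarry-Bolduc and Planiden proved that
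they approximate a full or partial Hessian with order-$1$ and order-$2$
accuracy, respectively. We derive all of these error bounds from one short
estimate, in which a mixed second difference is written as an average of the
Hessian over a parallelogram. The centered bound is the same estimate applied
to the even part of the function.

The resulting bounds are smaller than the original ones, do not involve the
ratio of the sampling radii, and have the best possible constants.
\end{abstract}

\section{Introduction}

In derivative-free optimization, an objective function $f:\R^n\to\R$ must be
minimized using its values alone \cite{AH,CSV}. Model-based methods replace the
missing derivatives by approximations built from sample points, and their
analysis depends on bounds for the error that this causes. A standard
first-order approximation is the simplex gradient, which extends to any finite
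set of directions by means of the Moore--Penrose pseudoinverse
\cite{HJ,Regis}.

At second order, simplex Hessians were obtained from quadratic interpolation in
\cite{CV}. Hare, Jarry-Bolduc and Planiden instead took differences of simplex
gradients. They proved an order-$1$ bound for two direction matrices of full
row rank in \cite[Proposition 4.1]{HJP20}. In \cite{HJP} they introduced the
\emph{generalized simplex Hessian} (GSH) and the \emph{generalized centered
simplex Hessian} (GCSH), for which the directions need not span $\R^n$. The
main results of that paper, recalled in Theorem~\ref{thm:HJP} below, show that
the GSH is order-$1$ accurate and the GCSH is order-$2$ accurate. Later work
uses these tools to approximate selected entries of the Hessian \cite{JP} and
to build quadratic models \cite{CHR}.

The proofs in \cite{HJP} expand each function value about the point of
interest, to degree two for the GSH and to degree three for the GCSH. After
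the polynomial terms cancel, the remainders are bounded one at a time. The GCSH
is given its own difference matrix, and each approximation is estimated twice,
according to whether or not the direction matrices coincide.

In this note, a single estimate (Lemma~\ref{lem:main}) replaces these four. It
rests on the identity
\begin{equation}\label{eq:ftc}
f(x+s+t)-f(x+s)-f(x+t)+f(x)=\int_0^1\!\!\int_0^1 s^\top\nabla^2f(x+as+bt)\,t\;da\,db,
\end{equation}
which is the fundamental theorem of calculus applied first in $a$ and then in
$b$. There are no Taylor polynomials to cancel, and the factors $s$ and $t$ on
the right offset the scaling of the pseudoinverses. The GCSH needs no estimate
of its own, because it is the GSH of the even part of $f$.

Identity \eqref{eq:ftc} is classical. It, or its mean-value form
\cite[Theorem 9.40]{Rudin}, is the usual route to the symmetry of second
derivatives. Passing to the even part is likewise a familiar way to study
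centered differences. The closest earlier argument known to us is due to Chen,
Hare and Roberts \cite[proof of Theorem 24]{CHR}. They bound the \emph{norm} of
the GSH of a function with Lipschitz gradient, by integrating once and then
estimating row by row. Lemma~\ref{lem:main} is in essence their estimate
applied to $f$ minus a quadratic, with a second integration that produces the
best constant. Our contribution is to observe that this estimate and the even
part together give all the GSH and GCSH error bounds of \cite{HJP}. No result of
\cite{CHR} or \cite{HJP} is assumed.

Section~\ref{sec:prelim} gives the definitions and states the theorem to be
proved. Section~\ref{sec:relation} reduces the GCSH to the GSH.
Section~\ref{sec:bounds} proves the error bounds and shows that they are
attained, and Section~\ref{sec:conc} closes with a summary and an open
question.

\section{Preliminaries}\label{sec:prelim}

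Vectors carry the Euclidean norm and matrices the induced norm, which is at
most the Frobenius norm. The $i$th coordinate vector of $\R^m$ is $e_m^i$.
Given row vectors $r_1,\dots,r_m$ of equal length, we write $[\,r_i\,]$ for the
matrix whose $i$th row is $r_i$. For the Moore--Penrose pseudoinverse
$A^\dagger$ we need only the standard identities
\[
A^\dagger AA^\dagger=A^\dagger,\qquad (A^\top)^\dagger=(A^\dagger)^\top,\qquad
(\lambda A)^\dagger=\lambda^{-1}A^\dagger\quad(\lambda\neq0),
\]
and the fact that $AA^\dagger$ is the orthogonal projector onto the column
space of $A$.

Throughout, $f$ is a real function defined on the closed ball $\Bb$ of radius
$\overline\Delta$ about the point of interest $x^0\in\R^n$, and
$H=\nabla^2f(x^0)$. A function is $\C^q$ on $\Bb$ if it is $\C^q$ in the
interior and, together with its derivatives up to order $q$, is continuous up
to the boundary. The matrix $\nabla^3f(x)[v]$ is the derivative of $\nabla^2f$
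at $x$ in the direction $v$. Lipschitz constants of $\nabla^3f$ refer to the
induced norm $\max_{\|v\|=1}\|\nabla^3f(x)[v]\|$; the results remain true for
any larger norm, such as the Frobenius norm.

\begin{df}[Directions and radii]
Let $S=[s^1\ \cdots\ s^m]\in\R^{n\times m}$ and
$T_i=[t_i^1\ \cdots\ t_i^{k_i}]\in\R^{n\times k_i}$, $i\in\{1,\dots,m\}$, be
nonzero matrices. Put $\Ti=\{T_1,\dots,T_m\}$ and $k=\max_ik_i$. The radii
$\Delta_S$ and $\Delta_{T_i}$ are the largest column norms of $S$ and $T_i$.
The largest and smallest of these $m+1$ radii are $\Delta_u$ and $\Delta_l$.
With $\widehat S=S/\Delta_S$ and $\widehat T_i=T_i/\Delta_{T_i}$, set
\[
\kappa=\|(\widehat S^\top)^\dagger\|\,\max_i\|\widehat T_i^\dagger\|
=\Delta_S\|\Sd\|\,\max_i\big(\Delta_{T_i}\|T_i^\dagger\|\big).
\]
\end{df}

We always assume that $\|s^i\|+\Delta_{T_i}\le\overline\Delta$ for every $i$,
as follows from the ball inclusions required in \cite{HJP}. Thus
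$x^0\pm(as^i+bt_i^j)\in\Bb$ for all $a,b\in[0,1]$.

\begin{df}[GSH and GCSH \cite{HJP}]
Let $\nabla_sf(x;T_i)=(T_i^\top)^\dagger\delta$ be the generalized simplex
gradient, where $\delta\in\R^{k_i}$ has entries $f(x+t_i^j)-f(x)$. The GSH and
the GCSH of $f$ at $x^0$ are
\begin{align*}
\gsh{f}&=\Sd\Big[\big(\nabla_sf(x^0+s^i;T_i)-\nabla_sf(x^0;T_i)\big)^\top\Big],\\
\gcsh{f}&=\tfrac12\Big(\gsh{f}+\nabla_s^2f(x^0;-S,-\Ti)\Big).
\end{align*}
\end{df}

Let $d_i(f)$ be the row vector with entries
\[
d_i(f)_j=f(x^0+s^i+t_i^j)-f(x^0+s^i)-f(x^0+t_i^j)+f(x^0),\qquad j\in\{1,\dots,k_i\}.
\]
Since $((T_i^\top)^\dagger)^\top=T_i^\dagger$, the definition of the GSH reads
\begin{equation}\label{eq:gsh}
\gsh{f}=\Sd\big[\,d_i(f)\,T_i^\dagger\,\big].
\end{equation}

\begin{df}[Partial Hessian \cite{HJP}]
For $A\in\R^{n\times n}$, let
\begin{equation}\label{eq:proj}
\Pst A=\sum_{i=1}^m\Sd e_m^i(e_m^i)^\top S^\top AT_iT_i^\dagger
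=\Sd\big[\,(s^i)^\top AT_i\,T_i^\dagger\,\big].
\end{equation}
The partial Hessian of $f$ at $x^0$ is $\Pst H$.
\end{df}

If $S$ and all $T_i$ have full row rank, then $\Pst H=H$. We can now state the
result to be proved. Its numbering is that of the arXiv version of \cite{HJP}.

\begin{thm}[{\cite[Theorems 4.2 and 4.3]{HJP}}]\label{thm:HJP}
Consider either of the following settings.
\begin{enumerate}[(i)]
\item The matrix $S$ has full column rank or every $T_i$ has full row rank, and
$\gamma=m\sqrt k\,(\Delta_u/\Delta_l)^2$.
\item We have $T_1=\dots=T_m$, and $\gamma=\sqrt{mk}\,\Delta_u/\Delta_l$.
\end{enumerate}
If $f$ is $\C^3$ in the interior of $\Bb$ and $\nabla^2f$ is
$L_{\nabla^2f}$-Lipschitz on $\Bb$, then $G=\gsh{f}$ satisfies
\[
\|\Pst G-\Pst H\|=\|G-\Pst H\|\le4\gamma\,\kappa\,L_{\nabla^2f}\,\Delta_u.
\]
If $f$ is $\C^4$ in the interior of $\Bb$ and $\nabla^3f$ is
$L_{\nabla^3f}$-Lipschitz on $\Bb$, then $G=\gcsh{f}$ satisfies
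\[
\|\Pst G-\Pst H\|=\|G-\Pst H\|\le2\gamma\,\kappa\,L_{\nabla^3f}\,\Delta_u^2.
\]
\end{thm}

\section{Reducing the GCSH to the GSH}\label{sec:relation}

In \cite[Proposition 3.3]{HJP}, the GCSH is expressed as a GSH over twice as
many directions. We keep the directions and change the function instead.

\begin{lem}\label{lem:even}
Define the even part of $f$ on $\Bb$ by
$f_e(x^0+v)=\frac12\big(f(x^0+v)+f(x^0-v)\big)$. Then
\[
\gcsh{f}=\gsh{f_e}.
\]
\end{lem}

\begin{proof}
Let $\tilde f(x^0+v)=f(x^0-v)$. Negating $S$ and every $T_i$ in \eqref{eq:gsh}
replaces $d_i(f)$ by $d_i(\tilde f)$ and changes the sign of both
pseudoinverses. Hence $\nabla_s^2f(x^0;-S,-\Ti)=\gsh{\tilde f}$. The claim
follows because \eqref{eq:gsh} is linear in $f$.
\end{proof}

\section{Error bounds}\label{sec:bounds}

We begin with the equalities in Theorem~\ref{thm:HJP}, which are purely
algebraic.

\begin{prop}\label{prop:fixed}
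Suppose that $S$ has full column rank, or that all $T_i$ have the same column
space. If $G$ is the GSH or the GCSH of $f$, then $\Pst G=G$.
\end{prop}

\begin{proof}
By \eqref{eq:gsh} and Lemma~\ref{lem:even}, $G=\Sd[\,d_iT_i^\dagger\,]$ for
some row vectors $d_i$. Right multiplication by $P_i=T_iT_i^\dagger$ fixes the
row $d_iT_i^\dagger$. If $S$ has full column rank, then $S^\top\Sd=\Id_m$, so
that row is $(s^i)^\top G$. If the $T_i$ have the same column space, then the
$P_i$ coincide, so $GP_i=G$. In both cases $(s^i)^\top GP_i=(s^i)^\top G$, and
\eqref{eq:proj} gives $\Pst G=\Sd S^\top G=G$.
\end{proof}

The inequalities all come from the next lemma, which makes no assumption on
ranks.

\begin{lem}\label{lem:main}
Let $g$ be $\C^2$ on $\Bb$ and let $p\in\{1,2\}$. Suppose that
$\|\nabla^2g(x^0+v)-H\|\le C\|v\|^p$ whenever $\|v\|\le\overline\Delta$. Then
\[
\|\gsh{g}-\Pst H\|\le\sqrt{mk}\,\kappa\,\mu_p\,C\Delta_u^p,
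\]
where $\mu_p=\int_0^1\!\int_0^1(a+b)^p\,da\,db$, that is, $\mu_1=1$ and
$\mu_2=\frac76$.
\end{lem}

\begin{proof}
Put $r_i=d_i(g)-(s^i)^\top HT_i$ and $\varepsilon=\mu_pC\Delta_u^p$. By
\eqref{eq:ftc}, the $j$th entry of $r_i$ is
\[
\int_0^1\!\!\int_0^1(s^i)^\top\big(\nabla^2g(x^0+as^i+bt_i^j)-H\big)\,t_i^j\;da\,db.
\]
As $\|as^i+bt_i^j\|\le(a+b)\Delta_u$, its absolute value is at most
$\varepsilon\Delta_S\Delta_{T_i}$. Therefore
$\|r_iT_i^\dagger\|\le\sqrt k\,\varepsilon\Delta_S\Delta_{T_i}\|T_i^\dagger\|$.
By \eqref{eq:gsh} and \eqref{eq:proj}, the error is $\Sd[\,r_iT_i^\dagger\,]$.
Using the Frobenius norm for the second factor, we obtain
\[
\big\|\Sd[\,r_iT_i^\dagger\,]\big\|
\le\|\Sd\|\,\sqrt m\,\max_i\|r_iT_i^\dagger\|
\le\sqrt{mk}\,\kappa\,\varepsilon.\qedhere
\]
\end{proof}

\begin{thm}[Error bound for the GSH]\label{thm:gsh}
If $f$ is $\C^2$ on $\Bb$ and $\nabla^2f$ is $L_{\nabla^2f}$-Lipschitz there,
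then
\[
\|\gsh{f}-\Pst H\|\le\sqrt{mk}\,\kappa\,L_{\nabla^2f}\,\Delta_u.
\]
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:main} with $g=f$, $p=1$ and $C=L_{\nabla^2f}$.
\end{proof}

\begin{thm}[Error bound for the GCSH]\label{thm:gcsh}
If $f$ is $\C^3$ on $\Bb$ and $\nabla^3f$ is $L_{\nabla^3f}$-Lipschitz there,
then
\[
\|\gcsh{f}-\Pst H\|\le\tfrac7{12}\sqrt{mk}\,\kappa\,L_{\nabla^3f}\,\Delta_u^2.
\]
\end{thm}

\begin{proof}
We have
$\nabla^2f_e(x^0+v)=\frac12\big(\nabla^2f(x^0+v)+\nabla^2f(x^0-v)\big)$, so
\[
\nabla^2f_e(x^0+v)-H
=\frac12\int_0^1\big(\nabla^3f(x^0+\tau v)-\nabla^3f(x^0-\tau v)\big)[v]\,d\tau.
\]
The integrand has norm at most $2\tau L_{\nabla^3f}\|v\|^2$. Hence
Lemma~\ref{lem:main} applies with $g=f_e$, $p=2$ and
$C=\frac12L_{\nabla^3f}$, and Lemma~\ref{lem:even} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HJP}]
Matrices $T_i$ that are equal, or that all have full row rank, have the same
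column space. Proposition~\ref{prop:fixed} therefore gives the equalities in
both settings. The inequalities follow from Theorems~\ref{thm:gsh} and
\ref{thm:gcsh}, since $\sqrt{mk}\le\gamma$ in both settings.
\end{proof}

The proof is now complete, and it has given more than was required. The ratio
$\Delta_u/\Delta_l$ has disappeared, so with exact function values the radii
need not be of comparable size. The factor $m\sqrt k$ has become $\sqrt{mk}$.
The constants $4$ and $2$ have become $1$ and $\frac7{12}$, and these cannot be
lowered.

\begin{ex}[The bounds are attained]
Let $n=1$ and $x^0=0$. Take any $m$ and $k$, with $k_i=k$ for all $i$, and let
every entry of $S$ and of each $T_i$ equal $h>0$. Then $\Delta_u=h$,
$\kappa=1/\sqrt{mk}$, and the GSH is $\big(f(2h)-2f(h)+f(0)\big)/h^2$. For
$f(x)=x^3/6$ we have $H=0$ and $L_{\nabla^2f}=1$, and the GSH equals $h$. For
the even function $f(x)=x^4/24$ we have $H=0$ and $L_{\nabla^3f}=1$, and the
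GCSH equals $\frac7{12}h^2$. Thus equality holds in Theorems~\ref{thm:gsh} and
\ref{thm:gcsh}.
\end{ex}

Here, as in the proofs of \cite{HJP}, settings (i) and (ii) are needed only to
remove the projection from $G$. For that purpose some hypothesis is necessary.

\begin{ex}[The equalities can fail in other settings]
Let $n=2$, $x^0=0$, $S=h[e_2^1\ \ e_2^1]$, $T_1=he_2^1$, $T_2=he_2^2$ and
$f(x)=\frac12x_1^2$. Then $H=e_2^1(e_2^1)^\top$, and \eqref{eq:proj} gives
$\Pst A=\frac12HA$ for every $A$. Both Lipschitz constants vanish, so the GSH
and the GCSH equal $G=\Pst H=\frac12H$. However, $\Pst G=\frac14H$, so
$\|\Pst G-\Pst H\|=\frac14$ for every $h>0$.
\end{ex}

\section{Conclusion}\label{sec:conc}

The GSH and the partial Hessian are the same linear function of two sets of
data: the mixed second differences of $f$, and the numbers
$(s^i)^\top Ht_i^j$. Comparing these data through \eqref{eq:ftc} proves the
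order-$1$ bound, and doing so for the even part of $f$ proves the order-$2$
bound. This recovers the error bounds of \cite{HJP} with the best constants,
for direction matrices of any nonzero rank.

Our example of equality uses repeated directions. It would be of interest to
determine the worst-case error for a prescribed geometry, such as the minimal
poised sets of \cite[Section 5]{HJP}, where the factor $\sqrt{mk}$ may be
pessimistic.

\end{document}
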